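\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Uncertainty Quantification by Self-Labeling\\ Recovers the Profile Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Incremental Generative Monte Carlo (IGMC) assesses a network's uncertainty at one input by repeatedly sampling a label from the network, adding it to the training set, and retraining. We determine what this procedure computes. Suppose that training finds a global minimum and that the outputs at this input are bounded. Then, for every architecture and every training loss, the log-odds that IGMC assigns to two regions of predictions equal their profile log-likelihood ratio, up to an error of lower order. The comparison is non-asymptotic and holds at every scale. Its constant does not depend on the size of the network, the dataset, or the shape of the loss. It gives two-sided bounds on the variance reported by IGMC, a finite-sample coverage guarantee, and the large deviations of a Bayesian posterior. We also prove convergence without a martingale assumption, and nominal coverage in regular problems. Saturated softmax outputs can break the comparison, and randomizing the synthetic labels restores it.
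\end{abstract}

\section{Introduction}
\label{sec:1}

A trained network makes one prediction, although other networks may fit the same data almost as well and predict something else. Anyone who acts on the prediction, in medicine, control or exploration, needs to know whether such alternatives exist and how strongly the data speak against them.

Common ways to find out are approximate Bayesian inference \citep{gal}, ensembles \citep{lak}, and retraining once for each possible test label \citep{bibas}. Another is predictive resampling, which imputes future observations from the current fit and treats the limiting fit as a posterior draw \citep{fhw}. The limit exists under martingale or almost-martingale conditions \citep{fhw,bc}. Gaussian approximations to it are known for smooth parametric recursions \citep{fy} and for recursive least squares \citep{ard}, while general predictive rules can be miscalibrated \citep{fw}. Less is known when the model is fully refitted. \citet{swh} study convergence when a penalized likelihood selects among finitely many models, and \citet{bs} prove consistency in smooth models with nonsingular Fisher information.

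This paper is about the deep IGMC algorithm of \citet{zhang}, a form of predictive resampling that only ever labels one test input. Zhang suggests that the learning algorithm implicitly carries a likelihood and a prior, so that a classifier can measure its own uncertainty. The theorem in that paper requires each fitted model to reproduce the sample mean exactly, which a network's prediction at a test input generally does not do. For networks it was left open whether the limit exists and what it measures.

We show that it measures the \emph{profile likelihood} of the prediction. Our main result, Theorem~\ref{thm:main}, is a Harnack-type inequality that compares the IGMC probabilities of two regions with the best training losses attainable in them. It requires no convexity, smoothness, identifiability or correct specification. A sampler that always follows the single best network therefore reaches every competing mode, with the correct exponential weight. We know of no earlier result of this kind for predictive resampling with a general loss. Local Gaussian limits say nothing about competing modes. Recursions that see the data only through a starting estimate, such as those of \citet{fy}, cannot have this property.

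The proofs use several known ideas. Comparing successive fits with the final fit is standard in prequential analysis and online learning \citep{dawid,kv}, and \citet{swh} use such a comparison for predictive resampling. We also use the leave-one-out symmetry of stability theory \citep{ssss}, and a Lyapunov argument of the kind used for processes conditioned on survival \citep{cv}.

\section{Preliminary}
\label{sec:2}

Fix a test input $x$. A network with parameter $\theta\in\Theta$ outputs a vector $u=f_\theta(x)\in\R^d$. The output layer turns $u$ into a density for the label,
\begin{equation}
p_u(y)=\exp\big(\ip{u}{y}-\psi(u)\big),\qquad y\in\R^d,
\end{equation}
with respect to a fixed base measure. The mean of $p_u$ is $\nabla\psi(u)$ and its covariance is $\nabla^2\psi(u)$. For classification with $K$ classes, $d=K-1$, the labels are coded as $0,e_1,\ldots,e_d$, and $\psi(u)=\log(1+\sum_k e^{u_k})$. Then $u$ holds the logits and $\nabla\psi(u)$ the class probabilities. For regression with Gaussian noise, $\psi(u)=|u|^2/2$.

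Let $\ell(\theta)$ be the training loss on the real dataset $\mathcal D$. Usually it is the negative log-likelihood, summed over the examples, plus a regularizer. In our theorems $\Theta$ is any set and $\ell$ is any real function that attains its minimum. The \emph{profile loss} of a prediction is
\begin{equation}
V(u)=\inf\{\ell(\theta): f_\theta(x)=u\}-\min_\theta\ell(\theta).
\end{equation}
It is nonnegative, and it is finite exactly on $U=\{f_\theta(x):\theta\in\Theta\}$. We write $\hat u$ for a prediction with $V(\hat u)=0$. The function $e^{-V}$ is the normalized profile likelihood, and
\begin{equation}
U_\Lambda=\{u:V(u)\le\Lambda\}
\end{equation}
is the likelihood-ratio confidence region for the prediction.

We write $B(b,\delta)$ and $\bar B(b,\delta)$ for open and closed Euclidean balls, and $E^\delta$ for the open $\delta$-neighborhood of a set $E$.

\section{Retraining as likelihood sampler}
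\label{sec:3}

In this section we define the distribution produced by self-labeling and compare it with $e^{-V}$. Let $\Phi$ denote the learning algorithm. We make two assumptions throughout.
\begin{itemize}
\item[(A1)] $U\subset\bar B(0,R)$ for some $R\ge1$. Moreover $\nabla^2\psi\preceq\beta I$ on $\R^d$, and $\nabla^2\psi\succeq\alpha I$ on $\bar B(0,R+1)$ for some $\alpha>0$.
\item[(A2)] Given $\mathcal D$ and extra examples $(x,Y_1),\ldots,(x,Y_n)$, the algorithm $\Phi$ returns a global minimizer $\theta_n$ of $\ell(\theta)-\sum_{i\le n}\log p_{f_\theta(x)}(Y_i)$. It may use a fresh random seed for each $n$. Given the seed, $u_n=f_{\theta_n}(x)$ is a measurable symmetric function of $Y_1,\ldots,Y_n$.
\end{itemize}
For the two output layers above, (A1) only asks that the outputs be bounded. Section~\ref{sec:4} shows how to remove this restriction for classifiers. The symmetry in (A2) says that $\Phi$ ignores the order of its training set. Constants $c,C>0$ depend only on $d,\alpha,\beta,R$.

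\subsection{Definition of the self-labeling posterior}

Algorithm~\ref{alg:1} restates deep IGMC in this notation. The sequence $u_n$ need not be a martingale, and it can jump between distant minima of the loss. Nevertheless it converges, at the rate that \citet{zhang} proved for mean-preserving learners.

\begin{algorithm}[t]
\caption{Deep IGMC \citep{zhang}}\label{alg:1}
\begin{algorithmic}[1]
\State Input: learner $\Phi$, dataset $\mathcal D$, test input $x$, number of runs $N$, depth $H$.
\For{each of $N$ independent runs}
  \For{$n=0,\ldots,H-1$}
    \State fit $\theta_n$ by $\Phi$ on $\mathcal D$ together with $(x,Y_1),\ldots,(x,Y_n)$
    \State put $u_n=f_{\theta_n}(x)$ and draw $Y_{n+1}\sim p_{u_n}$
  \EndFor
  \State record $\bar Y_H=(Y_1+\cdots+Y_H)/H$
\EndFor
\State \textbf{Return} the empirical distribution of the $N$ records
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exist}
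There is a random vector $u_\infty$ such that $u_{2^j}\to u_\infty$ almost surely and, for all $H\ge1$,
\[
\E|u_H-u_\infty|^2+\E|\bar Y_H-\nabla\psi(u_\infty)|^2\le C/H .
\]
In classification, let $\hat F_{H,N}$ be the empirical CDF of the recorded frequencies of one class, and let $F_\infty$ be the CDF of the probability that $p_{u_\infty}$ gives to that class. Then $\E\|\hat F_{H,N}-F_\infty\|_1\le C/\sqrt H+1/(2\sqrt N)$.
\end{theorem}

\textbf{Proof:} See Appendix~\ref{app:A}.

We call the law $\Pi$ of $u_\infty$ the \emph{self-labeling posterior}.

\subsection{Posterior odds and likelihood ratios}

\begin{theorem}\label{thm:main}
There is a constant $C_*=C_*(d,\alpha,\beta,R)$ with the following property. Let $\Lambda\ge1$, $b\in U_\Lambda$ and $0<\delta\le r$. Let $E\subset\bar B(b,r)$ be a Borel set, and put $v=\min\{\Lambda,\inf_{E^\delta}V\}$. Then
\begin{equation}\label{eq:main}
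e^{v}\,\Pi(E)\;\le\;\Big(\frac{2\Lambda r}{\delta}\Big)^{C_*\sqrt\Lambda}\,e^{V(b)}\,\Pi\big(B(b,\delta)\big).
\end{equation}
\end{theorem}

\textbf{Proof:} See Appendix~\ref{app:B}.

Taking $E=\bar B(b,2R)$ shows that every ball centered in $U$ has positive mass. To read \eqref{eq:main} as a statement about odds, take $a,b\in U_\Lambda$. Suppose that $V\ge V(a)-1$ on $B(a,2\delta)$ and $V\ge V(b)-1$ on $B(b,2\delta)$. Applying the theorem in both directions gives
\begin{equation}\label{eq:odds}
\left|\log\frac{\Pi(B(a,\delta))}{\Pi(B(b,\delta))}-\log\frac{e^{-V(a)}}{e^{-V(b)}}\right|
\le 1+C_*\sqrt\Lambda\,\log\Big(2\Lambda\Big(1+\frac{|a-b|}{\delta}\Big)\Big).
\end{equation}
The log-likelihood ratio can be as large as $\Lambda$, while the error is of order $\sqrt\Lambda\log\Lambda$ for fixed $|a-b|/\delta$. Lengths enter only through their ratio, so the bound keeps its strength when a large dataset makes the posterior very narrow. For bounded $\Lambda$ the factor in \eqref{eq:main} is a power of $r/\delta$. A Bayesian posterior needs such a factor too, since regions of different sizes have different prior masses.

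The proof starts from an exact formula. The probability of a label sequence equals its maximized penalized likelihood times $e^{-A}$, where $A$ is the total loss reduction achieved by all the retrainings. The average of $e^{-A}$ over $n$ independent labels from $p_b$ plays the role of the prior mass of $B(b,n^{-1/2})$. We show that this weight behaves like a doubling measure, whatever the function $V$.

\section{Uncertainty reported by deep IGMC}
\label{sec:4}

The uncertainty score of \citet{zhang} is a multiple of the posterior variance. Theorem~\ref{thm:main} says what this score measures: the largest change in the prediction that any network can make, discounted exponentially by that network's excess training loss. Put
\[
\sigma^2=\E|u_\infty-\E u_\infty|^2,\qquad W(s)=\sup_{u\in U}\,|u-\hat u|^2\,e^{-sV(u)} .
\]

\begin{corollary}\label{cor:1}
Let $0<\eta<1$.
\begin{enumerate}
\item[(a)] \emph{Variance.} There are $c_\eta,C_\eta>0$, depending only on $\eta,d,\alpha,\beta,R$, such that
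\[
c_\eta\,W(1+\eta)\le\sigma^2\le C_\eta\,W(1-\eta).
\]
\item[(b)] \emph{Credible balls.} Let $\Lambda\ge1$ and $\varepsilon=\frac13e^{-\Lambda}(6\Lambda/\eta)^{-C_*\sqrt\Lambda}$. If $\Pi(\bar B(a,\rho))\ge1-\varepsilon$, then $U_\Lambda\subset\bar B(a,(1+\eta)\rho)$.
\item[(c)] \emph{Large deviations.} Consider problems indexed by $M$, with a common output layer and a common compact $U$. Suppose that $t_M\to\infty$ and that $V_M/t_M$ converges uniformly on $U$ to a continuous function $\mathcal I$. Then $\Pi_M$ satisfies the large deviation principle on $U$ with speed $t_M$ and rate function $\mathcal I$.
\end{enumerate}
\end{corollary}

\textbf{Proof:} See Appendix~\ref{app:C}.

Since $\nabla\psi$ is bi-Lipschitz on $\bar B(0,R)$, part (a) also holds with class probabilities in place of logits. Part (b) holds for each dataset. Hence, at every sample size, the slightly inflated credible ball covers the true prediction at least as often as the likelihood-ratio region does. Part (c) is the behavior of a Bayesian posterior whose prior has full support; see \citet{go} for finite alphabets.

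When the profile loss is locally quadratic, no inflation is needed in the limit.

\begin{theorem}\label{thm:bvm}
Consider problems indexed by $M$, with a common output layer and a common $R$. Let $\hat u_M\to u^*$, $t_M\to\infty$, $\kappa>0$, and let $J$ be positive definite. Suppose that
\begin{enumerate}
\item[(i)] $V_M(\hat u_M+h/\sqrt{t_M})\to\frac12h^\top Jh$ uniformly on bounded sets of $h$;
\item[(ii)] $V_M(\hat u_M+h/\sqrt{t_M})\ge\kappa|h|-1/\kappa$ for all $h$ and all large $M$.
\end{enumerate}
Then $\sqrt{t_M}(u_\infty-\hat u_M)$ converges in law to $\mathcal N(0,J^{-1})$.

If the data are random, these hypotheses hold in probability, and $\sqrt{t_M}(\hat u_M-u^*)$ also converges in law to $\mathcal N(0,J^{-1})$, then equal-tailed credible intervals for each class probability have asymptotically nominal coverage.
\end{theorem}

\textbf{Proof:} See Appendix~\ref{app:D}.

Condition (i) is the usual expansion of a profile likelihood, which can hold with infinitely many nuisance parameters \citep{mv}. If $V_M$ is convex, (i) implies (ii) for some $\kappa$. In such problems, labeling a single input accounts for the uncertainty in all the parameters, and no other input needs to be resampled.

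The constants cannot be independent of the bound on the logits. In the following example the data barely distinguish two very different predictions, yet IGMC almost never finds the second.

\begin{proposition}\label{prop:1}
Let $K=2$ and $0<\epsilon\le1/4$. Suppose that $\Theta$ consists of two networks that give class $1$ the probabilities $\epsilon$ and $1/2$, and that have training losses $0$ and $1$. Then $\Pi$ gives the second prediction mass at most $3\epsilon\log(1/\epsilon)$.
\end{proposition}

\textbf{Proof:} See Appendix~\ref{app:E}.

So a reported uncertainty near zero, at a saturated output, does not show that the data exclude other predictions. There is a simple repair. If the network outputs the probability vector $\pi$, draw the synthetic label from $\tilde\pi=\pi/2+1/(2K)$ and score synthetic examples by $-\log\tilde\pi$. The loss on the real data is unchanged, and so is the profile likelihood of $\pi$. The new logits $u_k=\log(\tilde\pi_k/\tilde\pi_K)$ satisfy $|u_k|\le\log(K+1)$, and $\pi\mapsto u$ is bi-Lipschitz on the whole simplex. With this change (A1) holds for \emph{every} classifier, and the constants in Theorems~\ref{thm:exist} and~\ref{thm:main} depend only on $K$.

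\section{Conclusion and future work}

Retraining a network on its own labels at one input recovers the profile likelihood of its prediction, with an error that is uniform over architectures, datasets and loss landscapes. This gives a precise form to the suggestion that a learning algorithm carries its own likelihood and prior.

The main limitation is exact optimization. Because $\Theta$ is arbitrary, the results cover tractable cases such as refitting the last layers of several frozen networks and keeping the best. They do not cover stochastic gradient descent on a full network unless it finds a global minimum. We have not optimized $C_*$, and we do not know whether the exponent $\sqrt\Lambda$ can be lowered. Finally, the coverage in Corollary~\ref{cor:1}(b) is inherited from the likelihood-ratio region, so it gives no protection where that region is itself unreliable.

\newpage
\appendix

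\section{Proof of Theorem~\ref{thm:exist}}
\label{app:A}

We first fix notation for all the proofs. We condition on the seeds of $\Phi$. All bounds are uniform in the seeds and \eqref{eq:main} is linear in $\Pi$, so the seeds can be averaged out afterwards. Let $\mathcal F_n=\sigma(Y_1,\ldots,Y_n)$, and let $\Pr$ and $\E$ refer to the self-labeling process. By (A2), $u_n$ minimizes
\[
L_n(u)=V(u)-\sum_{i\le n}\log p_u(Y_i),
\]
and $L_0(u_0)=0$. The minimum value is a finite concave function of $\sum_{i\le n}Y_i$, so $V(u_n)$ is measurable.

Let $G=\bar B(0,R+1)$ and $\KL(g,u)=\psi(u)-\psi(g)-\ip{u-g}{\nabla\psi(g)}$. For $g,u\in G$,
\begin{equation}\label{eq:llr}
\log\frac{p_g(y)}{p_u(y)}=\KL(g,u)-\ip{u-g}{y-\nabla\psi(g)},\qquad
\frac\alpha2|u-g|^2\le\KL(g,u)\le\frac\beta2|u-g|^2 .
\end{equation}
The vectors $\xi_i=Y_i-\nabla\psi(u_{i-1})$ are martingale differences with $\E|\xi_i|^2\le d\beta$. We write $\|Z\|_2=(\E|Z|^2)^{1/2}$.

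\subsection{Distance between $u_n$ and $u_\infty$}

We have $L_i(u_i)\le L_i(u_{i-1})=L_{i-1}(u_{i-1})-\log p_{u_{i-1}}(Y_i)$. Sum this over $m<i\le n$ and use $L_m(u_m)\le L_m(u_n)$. The function $V$ cancels, leaving
\[
\sum_{m<i\le n}\log\frac{p_{u_{i-1}}(Y_i)}{p_{u_n}(Y_i)}\le0 .
\]
By \eqref{eq:llr},
\[
\frac\alpha2\sum_{i=m}^{n-1}|u_n-u_i|^2\le\sum_{m<i\le n}\ip{u_n-u_{i-1}}{\xi_i}.
\]
The expectation of the right side does not change when $u_{i-1}$ is replaced by $u_m$, because both are bounded and $\mathcal F_{i-1}$-measurable. The Cauchy--Schwarz inequality then gives
\[
\frac\alpha2\sum_{i=m}^{n-1}\|u_n-u_i\|_2^2\le\sqrt{d\beta n}\,\|u_n-u_m\|_2 .
\]
Multiply by $m+1$ and sum over $0\le m<n$. With $X_n=\sum_{i=0}^{n-1}(i+1)^2\|u_n-u_i\|_2^2$, we get $\frac\alpha4X_n\le n\sqrt{d\beta X_n}$. Hence $X_n\le Cn^2$.

For $1\le n\le k\le2n$, the triangle inequality gives
\[
\|u_n-u_k\|_2\Big(\sum_{i=0}^{n-1}(i+1)^2\Big)^{1/2}\le\sqrt{X_n}+\sqrt{X_k}\le Cn,
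\]
so $\|u_n-u_k\|_2\le C/\sqrt n$. Summing over doublings of $n$ shows that $u_n$ has an $L^2$ limit $u_\infty$ with $\|u_n-u_\infty\|_2\le C/\sqrt n$. These errors are summable along powers of two, so $u_{2^j}\to u_\infty$ almost surely.

\subsection{Distance between $\hat F_{H,N}$ and $F_\infty$}

We have
\[
\bar Y_H-\nabla\psi(u_\infty)=\frac1H\sum_{i\le H}\xi_i+\frac1H\sum_{i\le H}\big(\nabla\psi(u_{i-1})-\nabla\psi(u_\infty)\big).
\]
Both terms have $L^2$ norm at most $C/\sqrt H$, since $\nabla\psi$ is $\beta$-Lipschitz and $|u_0-u_\infty|\le2R$.

In classification, let $F_H$ be the CDF of the frequency of the chosen class. The $L^1$ distance between two CDFs is at most the expected distance under any coupling, so $\|F_H-F_\infty\|_1\le C/\sqrt H$. For each $t\in[0,1]$, the variable $\hat F_{H,N}(t)$ has mean $F_H(t)$ and variance at most $1/(4N)$. Thus $\E\|\hat F_{H,N}-F_H\|_1\le1/(2\sqrt N)$. $\hfill\square$

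\section{Proof of Theorem~\ref{thm:main}}
\label{app:B}

Both sides of \eqref{eq:main} may be arbitrarily small. We therefore bound every probability, including those of the error events, by a multiple of one common weight.

\subsection{Density of the labels}

Put $a_i=L_i(u_{i-1})-L_i(u_i)\ge0$ and $A_m=a_1+\cdots+a_m$. Telescoping shows that the density of $Y_1,\ldots,Y_m$ under self-labeling is
\begin{equation}\label{eq:density}
\prod_{i\le m}p_{u_{i-1}}(Y_i)=e^{-A_m-L_m(u_m)}=e^{-A_m-V(u_m)}\prod_{i\le m}p_{u_m}(Y_i).
\end{equation}
For $g\in G$, let $\E_g$ denote expectation when the labels are instead i.i.d.\ from $p_g$. The quantities $u_m$ and $A_m$ remain the same functions of the labels. Define
\[
S_m(g)=\sum_{i\le m}\big(Y_i-\nabla\psi(g)\big),\qquad D_m(g)=|S_m(g)|^2/m,\qquad\lambda=\frac1{8d\beta}.
\]
Under $\E_g$, each coordinate $Z$ of $S_m(g)$ is sub-Gaussian with variance proxy $m\beta$, by (A1). Hence $\E_ge^{Z^2/(4m\beta)}\le\sqrt2$, and convexity of the exponential gives
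\begin{equation}\label{eq:subg}
\E_g\,e^{2\lambda D_m(g)}\le2 .
\end{equation}
By \eqref{eq:llr}, for all $g,u\in G$,
\begin{equation}\label{eq:quad}
\frac\alpha4m|u-g|^2-\frac{D_m(g)}\alpha\le\sum_{i\le m}\log\frac{p_g(Y_i)}{p_u(Y_i)}\le C\big(m|u-g|^2+D_m(g)\big).
\end{equation}
Combining the lower bound with $L_m(u_m)\le L_m(b)$, $V\ge0$ and $V(b)\le\Lambda$, we obtain
\begin{equation}\label{eq:near}
m|u_m-b|^2\le C\big(\Lambda+D_m(b)\big).
\end{equation}

Now let $u\in U$, and let $g$ be uniform on $\bar B(u,m^{-1/2})\subset G$. By \eqref{eq:llr}, the average over $g$ of $\sum_{i\le m}\log(p_u/p_g)(Y_i)$ is at most $\beta/2$, because the linear term averages to zero. Jensen's inequality gives
\begin{equation}\label{eq:avg}
\prod_{i\le m}p_u(Y_i)\le Cm^{d/2}\int_{|g-u|\le m^{-1/2}}\prod_{i\le m}p_g(Y_i)\,\mathrm dg .
\end{equation}
Inserting this in \eqref{eq:density}, we get, for every event $\mathcal A\in\mathcal F_m$,
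\begin{equation}\label{eq:dom}
\Pr(\mathcal A)\le Cm^{d/2}\int_G\E_g\Big[e^{-A_m-V(u_m)};\ \mathcal A,\ |u_m-g|\le m^{-1/2}\Big]\mathrm dg .
\end{equation}

\subsection{The implicit prior weight}

Define $w_m=\E_b\,e^{-A_m}$. The next lemma is the central step. Its bounds do not depend on $m$.

\begin{lemma}\label{lem:1}
For every $m\in\{1,2,4,\ldots\}$,
\[
w_{2m}\ge e^{-C\sqrt\Lambda}\,w_m
\qquad\text{and}\qquad
\E_b\,e^{-A_m+\lambda D_m(b)}\le e^{C\sqrt\Lambda}\,w_m .
\]
\end{lemma}

\begin{proof}
Write $D_m=D_m(b)$ and $\zeta_i=Y_i-\nabla\psi(b)$. Since $L_{i-1}(u_{i-1})\le L_{i-1}(u_i)$,
\begin{equation}\label{eq:ai}
a_i\le\log\frac{p_{u_i}(Y_i)}{p_{u_{i-1}}(Y_i)}
=\ip{u_i-b}{\zeta_i}-\ip{u_{i-1}-b}{\zeta_i}+\KL(b,u_{i-1})-\KL(b,u_i).
\end{equation}
Let $m<i\le2m$ and take $\E_b[\,\cdot\mid\mathcal F_m]$. The second term vanishes. In the first, $u_i$ is symmetric in $Y_{m+1},\ldots,Y_i$, so $\zeta_i$ may be replaced by the average of $\zeta_{m+1},\ldots,\zeta_i$. Also $\E_b[D_i\mid\mathcal F_m]\le D_m+d\beta$. By \eqref{eq:near} and Cauchy--Schwarz,
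\[
\E_b\big[\ip{u_i-b}{\zeta_i}\mid\mathcal F_m\big]\le C\sqrt{\frac{\Lambda+D_m}{m}}\,\sqrt{\frac{d\beta}{i-m}} .
\]
Now sum over $i$. The $\KL$ terms telescope to at most $2\beta R^2$, and $\sum_{k\le m}k^{-1/2}\le2\sqrt m$. Therefore
\begin{equation}\label{eq:block}
\E_b[A_{2m}-A_m\mid\mathcal F_m]\le C\sqrt{\Lambda+D_m}.
\end{equation}

Let $\E^*Z=\E_b[e^{-A_m}Z]/w_m$ and $x_m=\log\E^*e^{\lambda D_m}$, so that $\lambda\E^*D_m\le x_m$. Jensen's inequality and \eqref{eq:block} give
\begin{equation}\label{eq:survive}
\log\frac{w_m}{w_{2m}}\le\E^*[A_{2m}-A_m]\le C\sqrt{\Lambda+x_m}.
\end{equation}
Next, $D_{2m}\le\frac34D_m+\frac32D'$, where $D'=|S_{2m}(b)-S_m(b)|^2/m$ is independent of $\mathcal F_m$ and distributed as $D_m$. Using $A_{2m}\ge A_m$, \eqref{eq:subg} and Jensen's inequality,
\[
\E_b\,e^{-A_{2m}+\lambda D_{2m}}\le2w_m\,\E^*e^{3\lambda D_m/4}\le2w_m\,e^{3x_m/4}.
\]
Divide by $w_{2m}$ and apply \eqref{eq:survive}:
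\[
x_{2m}\le\log2+\tfrac34x_m+C\sqrt{\Lambda+x_m}\le\tfrac78x_m+C\sqrt\Lambda .
\]
By \eqref{eq:ai}, $\E_bA_1\le C$. Hence $w_1\ge e^{-C}$, and $x_1\le C$ by \eqref{eq:subg}. Induction gives $x_m\le C\sqrt\Lambda$ for all powers of two, which is the second claim. The first now follows from \eqref{eq:survive}.
\end{proof}

\begin{lemma}\label{lem:2}
If $n$ is a power of two, $m\ge n$ and $g\in G$, then
\[
\E_g\,e^{-A_n+\lambda D_m(g)/4}\le w_n\exp\big(C\sqrt\Lambda+Cn|g-b|^2\big).
\]
\end{lemma}

\begin{proof}
For $m>n$, Cauchy--Schwarz gives $D_m(g)\le D_n(g)+|S_m(g)-S_n(g)|^2/(m-n)$. By independence and \eqref{eq:subg}, the left side is therefore at most $2\E_g\,e^{-A_n+\lambda D_n(g)/4}$. This also holds for $m=n$.

We have $D_n(g)\le2D_n(b)+2\beta^2n|g-b|^2$. By \eqref{eq:llr},
\[
\sum_{i\le n}\log\frac{p_g(Y_i)}{p_b(Y_i)}\le\ip{g-b}{S_n(b)}\le\frac\lambda2D_n(b)+\frac{n|g-b|^2}{2\lambda}.
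\]
Changing measure from $g$ to $b$ gives the bound $2e^{Cn|g-b|^2}\E_b\,e^{-A_n+\lambda D_n(b)}$. Now apply Lemma~\ref{lem:1}.
\end{proof}

\subsection{Distance between $u_H$ and $u_\infty$ near $b$}

The measure $\Pi$ is carried by $\bar B(b,2R)$. If $\delta>2R$, then $\Pi(B(b,\delta))=1$, and $\Pi(E)>0$ forces $b\in E^\delta$ and $v\le V(b)$. So \eqref{eq:main} holds in that case. Otherwise we may intersect $E$ with $\bar B(b,2R)$ and assume $\delta\le r\le2R$.

Let $T=C_0\Lambda r/\delta$, where $C_0\ge8R^2$ will be taken large in terms of $d,\alpha,\beta,R$. The other constants below do not depend on $C_0$. Choose powers of two $n$ and $H$ such that
\[
4R^2\le nr^2<8R^2,\qquad T\le H\delta^2<2T .
\]
Then $H^{-1/2}\le\delta$, $\ 2\le Hr^2\le2T^3$, and $C_0/(8R^2)\le H/n\le Hr^2$. Iterating Lemma~\ref{lem:1} gives
\begin{equation}\label{eq:wn}
w_n\le(Hr^2)^{C\sqrt\Lambda}\,w_H .
\end{equation}

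For $j\ge0$ put $m_j=2^jH$ and $s_j=2^{-j/4}\delta/16$, so that $\sum_js_j<\delta/2$. Let $\mathcal J_j$ be the event that $|u_{m_j}-u_{m_{j+1}}|>s_j$ and at least one of these two points lies in $\bar B(b,3r)$. Let $\mathcal J=\bigcup_j\mathcal J_j$. Almost surely, outside $\mathcal J$,
\begin{equation}\label{eq:stay}
u_H\in\bar B(b,r)\ \text{ or }\ u_\infty\in\bar B(b,r)\quad\Longrightarrow\quad|u_H-u_\infty|<\delta/2 .
\end{equation}
In the first case, forward induction on $j$ shows that the points $u_{m_j}$ stay in $\bar B(b,3r)$ and that step $j$ has length at most $s_j$. In the second case, $u_{m_j}\in\bar B(b,2r)$ for all large $j$, and backward induction gives the same conclusion.

\begin{lemma}\label{lem:3}
If $C_0$ is large enough, then $\Pr(\mathcal J)\le\frac14e^{-\Lambda}w_H$.
\end{lemma}

\begin{proof}
Fix $j$, put $m=m_j$ and $z=|u_m-u_{2m}|$, and let $|g-u_{2m}|\le(2m)^{-1/2}$. From $L_m(u_m)\le L_m(u_{2m})$, $V(u_m)\ge0$ and both sides of \eqref{eq:quad},
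\[
V(u_{2m})\ge\sum_{i\le m}\log\frac{p_g(Y_i)}{p_{u_m}(Y_i)}-\sum_{i\le m}\log\frac{p_g(Y_i)}{p_{u_{2m}}(Y_i)}
\ge\frac\alpha8mz^2-C\big(1+D_m(g)\big).
\]
Since $V\ge0$, the inequality remains true when its right side is multiplied by any number in $(0,1]$. Hence
\[
V(u_{2m})\ge cmz^2-C-\lambda D_m(g)/4 .
\]
On $\mathcal J_j$ we have $z>s_j$ and $|g-b|\le4r+z$. With $\rho(g)=\max\{|g-b|-4r,0\}$, this gives $2z^2\ge s_j^2+\rho(g)^2$. Apply \eqref{eq:dom} at time $2m$, then use $A_{2m}\ge A_n$ and Lemma~\ref{lem:2}:
\[
\Pr(\mathcal J_j)\le e^{C\sqrt\Lambda}\,w_n\,m^{d/2}e^{-cms_j^2}\int_G\exp\big(Cn|g-b|^2-cm\rho(g)^2\big)\,\mathrm dg .
\]
Here $n|g-b|^2\le256R^2+2n\rho(g)^2$ and $m/n\ge C_0/(8R^2)$. For large $C_0$ the integrand is thus at most $Ce^{-cm\rho(g)^2/2}$. Since $mr^2\ge1$, the integral is at most $Cr^d$. Also $ms_j^2\ge2^{j/2}T/256$. Summing over $j$ and using \eqref{eq:wn} and $\Lambda\le T$,
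\[
\Pr(\mathcal J)\le e^{C\sqrt\Lambda}\,w_n\,(Hr^2)^{d/2}\sum_{j\ge0}2^{jd/2}e^{-c2^{j/2}T}
\le(2T^3)^{C\sqrt T}e^{-cT}\,w_H .
\]
As $T\ge C_0\Lambda$, the factor in front of $w_H$ is at most $\frac14e^{-\Lambda}$ when $C_0$ is large.
\end{proof}

\subsection{Comparison of the two probabilities}

\emph{Lower bound.} By \eqref{eq:density} and $L_H(u_H)\le L_H(b)$, the density of $Y_1,\ldots,Y_H$ is at least $e^{-V(b)-A_H}\prod_{i\le H}p_b(Y_i)$. If $|u_H-b|>\delta/2$, then \eqref{eq:near} gives $T/4\le C(\Lambda+D_H(b))$, and so $D_H(b)\ge cT$ for large $C_0$. By Lemma~\ref{lem:1} and Markov's inequality, again for large $C_0$,
\[
\E_b\big[e^{-A_H};\ |u_H-b|>\delta/2\big]\le e^{C\sqrt\Lambda-c\lambda T}\,w_H\le w_H/2 .
\]
Therefore $\Pr(|u_H-b|\le\delta/2)\ge\frac12e^{-V(b)}w_H$. By \eqref{eq:stay}, Lemma~\ref{lem:3} and $V(b)\le\Lambda$,
\begin{equation}\label{eq:lower}
\Pi\big(B(b,\delta)\big)\ge\tfrac14e^{-V(b)}\,w_H .
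\end{equation}

\emph{Upper bound.} By \eqref{eq:stay}, $\Pi(E)\le\Pr(u_H\in E^\delta)+\Pr(\mathcal J)$. Apply \eqref{eq:dom} at time $H$ to the event $\{u_H\in E^\delta\}$. On this event $V(u_H)\ge v$, and only points $g\in\bar B(b,3r)$ contribute. For these points, Lemma~\ref{lem:2} gives $\E_ge^{-A_H}\le\E_ge^{-A_n}\le e^{C\sqrt\Lambda}w_n$. Using \eqref{eq:wn}, Lemma~\ref{lem:3} and $v\le\Lambda$,
\begin{equation}\label{eq:upper}
\Pi(E)\le(Hr^2)^{d/2}e^{C\sqrt\Lambda}e^{-v}w_n+\tfrac14e^{-\Lambda}w_H\le(Hr^2)^{C\sqrt\Lambda}e^{-v}\,w_H .
\end{equation}

Now fix $C_0$ and eliminate $w_H$ between \eqref{eq:lower} and \eqref{eq:upper}. Since $Hr^2\le2C_0\Lambda(r/\delta)^3$ and $2\Lambda r/\delta\ge2$, we obtain \eqref{eq:main} for a suitable $C_*$. $\hfill\square$

\section{Proof of Corollary~\ref{cor:1}}
\label{app:C}

\emph{Part (b).} Suppose that $b\in U_\Lambda$ and $s=|b-a|>(1+\eta)\rho$. Take $E=\bar B(a,\rho)$, $\delta=s-\rho$ and $r=s+\rho$. Then $r/\delta\le3/\eta$, and $B(b,\delta)$ is disjoint from $E$. Theorem~\ref{thm:main} gives $1-\varepsilon\le(6\Lambda/\eta)^{C_*\sqrt\Lambda}e^\Lambda\varepsilon=1/3$. This contradicts $\varepsilon\le1/3$.

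\emph{Part (a), lower bound.} Let $u\in U$ and $\Lambda=\max\{1,V(u)\}$. Let $\varepsilon$ be as in (b), with $1/2$ in place of $\eta$. By Markov's inequality, the closed ball of radius $\sigma/\sqrt\varepsilon$ around $\E u_\infty$ has mass at least $1-\varepsilon$. Both $u$ and $\hat u$ lie in $U_\Lambda$, so (b) gives $|u-\hat u|\le3\sigma/\sqrt\varepsilon$. Finally, $\varepsilon\ge c_\eta e^{-(1+\eta)V(u)}$ because $\sqrt\Lambda\log(12\Lambda)=o(\Lambda)$.

\emph{Part (a), upper bound.} Write $W=W(1-\eta)$. For $s=2^j$ with $j\in\mathbb Z$, let $E_s=\{u:s<|u-\hat u|\le2s\}$, and let $v_s$ be the infimum of $V$ on the $s/2$-neighborhood of $E_s$. Points of this neighborhood are farther than $s/2$ from $\hat u$, so $e^{-(1-\eta)v_s}\le4W/s^2$. If $v_s=\infty$, then $E_s$ misses the closure of $U$ and $\Pi(E_s)=0$. Otherwise apply Theorem~\ref{thm:main} with $b=\hat u$, $r=2s$, $\delta=s/2$ and $\Lambda=\max\{1,v_s\}$:
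\[
\Pi(E_s)\le(8\Lambda)^{C_*\sqrt\Lambda}e^{-v_s}\le C_\eta e^{-(1-\eta^2)v_s}\le C_\eta(4W/s^2)^{1+\eta}.
\]
Use this bound when $s^2>W$, and $\Pi(E_s)\le1$ when $s^2\le W$. Summing the two geometric series gives
\[
\sigma^2\le\E|u_\infty-\hat u|^2\le\sum_s4s^2\,\Pi(E_s)\le C_\eta W .
\]

\emph{Part (c).} Take $r=2R$ and $\Lambda=\max\{1,\sup_UV_M\}=O(t_M)$. For fixed $\delta\le r$, the factor in \eqref{eq:main} is $e^{o(t_M)}$. With $E=U$ we get $\Pi_M(B(b,\delta))\ge\exp(-t_M\mathcal I(b)-o(t_M))$ for each $b\in U$. This is the lower bound for open sets. With $b=\hat u_M$ and $E\subset U$ closed, we get $\Pi_M(E)\le\exp(-t_M\inf_{E^\delta\cap U}\mathcal I+o(t_M))$. Letting $\delta\to0$ and using the uniform continuity of $\mathcal I$ gives the upper bound. $\hfill\square$

\section{Proof of Theorem~\ref{thm:bvm}}
\label{app:D}

We drop the index $M$. Fix $T\ge1$, and put
\[
H=\lceil Tt\rceil,\quad \Sigma=\nabla^2\psi(u^*),\quad h_n=\sqrt t\,(u_n-\hat u),\quad Z_n=S_n(\hat u)/\sqrt t,\quad\Gamma_n=J+\tfrac nt\Sigma .
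\]
All error terms below are uniform over $n\le H$.

\subsection{Tightness}

Let $\tau$ be the first $n$ with $|h_n|>\rho$. Modify the process by drawing all labels after time $\tau$ from $p_{u_\tau}$. This does not change $\Pr(\tau\le H)$. On that event, \eqref{eq:density} bounds the modified density by $e^{-V(u_\tau)}\prod_{i\le H}p_{u_\tau}(Y_i)$. Apply \eqref{eq:avg}, noting that $H^{-1/2}\le t^{-1/2}$, then use (ii) and integrate over the labels:
\[
\Pr(\tau\le H)\le C(H/t)^{d/2}\int_{|h|\ge\rho-1}e^{-\kappa(|h|-1)+1/\kappa}\,\mathrm dh .
\]
This tends to zero as $\rho\to\infty$, uniformly in large $M$. Hence $\max_{n\le H}|h_n|=O_P(1)$.

\subsection{Gaussian limit}

Expanding $\nabla\psi$ around $\hat u$ gives
\begin{equation}\label{eq:Z}
Z_n-Z_{n-1}=\frac{\xi_n}{\sqrt t}+\frac{\Sigma h_{n-1}+o_P(1)}{t}.
\end{equation}
With Doob's inequality, this shows $\max_{n\le H}|Z_n|=O_P(1)$. By (i) and \eqref{eq:llr}, uniformly for bounded $h$,
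\[
L_n(\hat u+h/\sqrt t)-L_n(\hat u)=\tfrac12h^\top\Gamma_nh-\ip{h}{Z_n}+o(1).
\]
The left side is minimized at $h_n$, and the quadratic at $g_n=\Gamma_n^{-1}Z_n$. Both points are $O_P(1)$ and $\Gamma_n\succeq J$, so $h_n=g_n+o_P(1)$. Substituting in \eqref{eq:Z} and using $\Gamma_n=\Gamma_{n-1}+\Sigma/t$, we find $\Gamma_n(g_n-g_{n-1})=\xi_n/\sqrt t+o_P(1/t)$. Since $g_0=0$,
\[
h_H=\frac1{\sqrt t}\sum_{n=1}^H\Gamma_n^{-1}\xi_n+o_P(1).
\]
The conditional covariance of $\xi_n$ is $\Sigma+o_P(1)$, and its conditional fourth moment is bounded by (A1). By the martingale central limit theorem, $h_H$ converges in law to a centered Gaussian with covariance
\[
\int_0^T(J+s\Sigma)^{-1}\Sigma(J+s\Sigma)^{-1}\,\mathrm ds=J^{-1}-(J+T\Sigma)^{-1}.
\]
Theorem~\ref{thm:exist} gives $t\,\E|u_\infty-u_H|^2\le C/T$ for every $M$. Letting $T\to\infty$ proves the first claim.

For random data, passing to almost surely convergent subsequences shows that the same limit holds in probability. Let $\phi(u)$ be a class probability. It is smooth with nonzero gradient, so $\omega^2=\nabla\phi(u^*)^\top J^{-1}\nabla\phi(u^*)$ is positive. By the delta method, the posterior $q$-quantile of $\phi(u_\infty)$ is $\phi(\hat u)+(\omega z_q+o_P(1))/\sqrt t$, where $z_q$ is the standard normal quantile. Also $\sqrt t(\phi(\hat u)-\phi(u^*))$ converges in law to $\mathcal N(0,\omega^2)$. The coverage claim follows. $\hfill\square$

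\section{Proof of Proposition~\ref{prop:1}}
\label{app:E}

Until the second network is first selected, the labels are i.i.d.\ Bernoulli$(\epsilon)$. It can be selected at time $n$ only if
\[
\bar Y_n\log\frac1{2\epsilon}\ge(1-\bar Y_n)\log\big(2(1-\epsilon)\big)\ge(1-\bar Y_n)\log\frac32 ,
\]
which implies $\bar Y_n\ge\log(3/2)/\log(1/\epsilon)$. For i.i.d.\ labels, $\bar Y_n$ is a nonnegative reverse martingale with mean $\epsilon$. By the maximal inequality, it ever reaches this level with probability at most $\epsilon\log(1/\epsilon)/\log(3/2)\le3\epsilon\log(1/\epsilon)$. $\hfill\square$

\end{document}
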